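# On the stability of the optimal moduli in the Isotropic Material Design with the $L^p$ cost: the critical exponent $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sp-IMD method of Bołbotowski, Czarnecki and Lewiński, the bulk and shear moduli minimize the compliance under a bound on the $L^p$-norm of the trace of the Hooke tensor. We ask whether a design of almost minimal compliance must be close to an optimal one. For a plane body with an unclamped piece of boundary, the answer changes at $p=3+2\sqrt2$. Above this value, a relative excess $\eta$ of the compliance determines the moduli away from the supports up to an error $C\eta^{1/(p+1)}$, with $C$ independent of the load. At this value the optimum is still unique, but no load-independent estimate exists, even for smooth loads. Below it, some loads have two exactly optimal designs whose Poisson ratios are $1$ and $-1$ at almost every point of the body. Partial results are given in three dimensions.

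## 1. Introduction

### 1.1. On nearly optimal isotropic designs

The Isotropic Material Design (IMD) method [10, 7] seeks the bulk modulus $k(x)$ and the shear modulus $\mu(x)$ that minimize the compliance, the integral of the trace of the Hooke tensor being bounded. In [6] this integral is replaced by an $L^p$-norm, either of the vector of eigenvalues (vp-IMD) or of their sum (sp-IMD). The layouts shown there for $p=2,3,100$ come from a descent method stopped at a tolerance on the objective. Such a computation aims at a nearly minimal compliance. *Does a nearly minimal compliance imply a nearly optimal design, with an error bound that does not depend on the load?*

For vp-IMD the answer is yes. The compliance is convex and homogeneous of degree $-1$, so the mean of two nearly optimal designs uses nearly the whole budget. Uniform convexity of $L^p$ then forces the two designs to be close.

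For sp-IMD the same argument controls only the trace of the Hooke tensor. It says nothing about how the trace is divided between $k$ and $\mu$, that is, about the Poisson ratio. For this reason even uniqueness is left undecided in [6].

### 1.2. On related results

The link we shall use is that the difference of two optimal plane stresses has an Airy function with a weakly quasiregular gradient. The sharp $L^r$ theory of such maps is due to Astala [2], Astala, Iwaniec and Saksman [4], and Petermichl and Volberg [18]; see [14, 1] for the recent sharp constants. Related rigidity results concern planar differential inclusions [11] and divergence-free $C^1$ fields with definite values [13]. Uniqueness without strict convexity is studied in [5] for a scalar problem of plasticity, by means of characteristics.

Our counterexamples start from Faraco's staircase laminates [12, 3], realized by Hessians as in [15, 8] and iterated as in [16]. In [3, 9] such laminates produce very weak solutions lying outside the energy space. Here we need absolute minimizers of a convex functional in its own energy space. This requires building, together with a stress field $\delta$, a displacement whose strain is pointwise orthogonal to $\delta$. The task is one of convex integration under a nonlinear constraint, in the spirit of Müller and Šverák [17].

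### 1.3. Three regimes of the exponent

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, clamped on $\Gamma_0\subset\partial\Omega$. The set $\Gamma_0$ is either of positive surface measure or empty. We fix a non-empty open set $\Omega'\subset\Omega$ and assume that
$$\overline{\Gamma_0}\neq\partial\Omega,\qquad \overline{\Omega'}\cap\overline{\Gamma_0}=\emptyset . \tag{1.1}$$
If $\Gamma_0=\emptyset$, one may take $\Omega'=\Omega$.

With $\beta^2=\frac12d(d+1)-1$, a design will be written as $u=(u_1,u_2)=(dk,\,2\beta^2\mu)$. After scaling the budget to one, it is admissible if $u_i\ge0$ and $\|u_1+u_2\|_p\le1$, where $1<p<\infty$. An admissible design is *$\eta$-optimal* if its compliance is at most $1+\eta$ times the minimal one. The *modulus of stability* is
$$\omega(\eta):=\sup\ \big\|\,|u_1-u_1'|+|u_2-u_2'|\,\big\|_{L^p(\Omega')},$$
the supremum being taken over all non-zero loads and all pairs $u,u'$ that are $\eta$-optimal for the same load. Trivially $\omega\le2$.

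For $d=2$ and $K:=3+2\sqrt2\approx5.83$ we prove the following (Theorems 3.2 and 4.5).

I. If $p>K$, then $\omega(\eta)\le C\eta^{1/(p+1)}$.

II. If $p=K$, then $\omega(0)=0$, but $\omega(\eta)=2$ for every $\eta>0$.

III. If $p<K$, then already $\omega(0)=2$.

In cases II and III the value $\omega(\eta)=2$ for $\eta>0$ persists when only smooth body forces are admitted. For $d=3$ we do not find the sharp threshold; see Section 5.

### 1.4. Conventions and notation

As in [6], $\operatorname{Tr}\tau=\operatorname{tr}\tau/\sqrt d$, the norm $\|\cdot\|$ is Euclidean, $r=\frac{2p}{p+1}\in(1,2)$ and $r'=\frac r{r-1}$. The space $V$ consists of the fields $v\in W^{1,r'}(\Omega;\mathbb R^d)$ vanishing on $\Gamma_0$, and $\varepsilon(v)$ is the symmetric gradient.

A load $f$ is a continuous linear functional on $V$, vanishing on rigid motions if $\Gamma_0=\emptyset$. The set $\Sigma_f$ consists of the symmetric fields $\tau\in L^r$ with $\int_\Omega\tau\cdot\varepsilon(v)=f(v)$ for all $v\in V$. It is non-empty by Korn's inequality. We put
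$$a_1(\tau)=|\operatorname{Tr}\tau|,\quad a_2(\tau)=\beta\|\operatorname{dev}\tau\|,\quad \rho=a_1+a_2,\quad m=(a_2-a_1)_+,\quad N(\tau)=\|\rho(\tau)\|_r .$$
The norm dual to $\rho$ is $\rho_*(E)=\max\{|\operatorname{Tr}E|,\ \|\operatorname{dev}E\|/\beta\}$. The compliance of $u$ is the infimum over $\Sigma_f$ of
$$\mathcal E(\tau,u)=\int_\Omega\Big(\frac{a_1(\tau)^2}{u_1}+\frac{a_2(\tau)^2}{u_2}\Big)dx,\qquad \tfrac00:=0 .$$

Let $U(\tau)=\rho(\tau)^{1-r}\big(a_1(\tau),a_2(\tau)\big)$, with $U(0)=0$. We use two facts from [6, Lemma 2.2 and Theorem 3.3].

- For $\tau\neq0$, the minimum of $\mathcal E(\tau,\cdot)$ over admissible designs equals $N(\tau)^2$ and is attained at $U(\tau/N(\tau))$.
- The optimal designs are exactly the fields $U(\hat\tau/N(\hat\tau))$, where $\hat\tau$ minimizes $N$ on $\Sigma_f$.

The map $U$ is positively homogeneous of degree $2-r=r/p$ and locally Lipschitz off the origin. Hence, on every measurable set $A$,
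$$\|U(\tau)-U(\tau')\|_{L^p(A)}\le C\,\|\tau-\tau'\|_{L^r(A)}^{2-r}. \tag{1.2}$$
Constants $C$ never depend on the load or on $\eta$.

## 2. Auxiliary analytical results

The three lemmas of this section hold in any dimension.

### 2.1. Nearly optimal stresses and designs

The first lemma records what is left of uniform convexity.

**Lemma 2.1.** *Let $\min_{\Sigma_f}N=1$ and $0\le\eta\le1$. If $\tau,\tau'\in\Sigma_f$ and $N(\tau),N(\tau')\le1+\eta$, then $\|m(\tau-\tau')\|_r\le C\eta^{1/2}$.*

*Proof.* Primes will mark the quantities associated with $\tau'$. Put $s=\rho+\rho'$ and $t=a_2+a_2'-a_2(\tau+\tau')\ge0$. The parallelogram law gives $a_2(\tau-\tau')^2\le(a_2-a_2')^2+2st$. Since $a_1(\tau-\tau')\ge|a_1-a_1'|$, it follows that
$$m(\tau-\tau')\le|\rho-\rho'|+\sqrt{2st}.$$
On the other hand $\rho(\tau+\tau')\le s-t$. Wherever $s>0$ we therefore have
$$\begin{aligned}\Delta:=\frac{\rho^r+\rho'^r}2-\rho\Big(\frac{\tau+\tau'}2\Big)^r&\ge\Big[\frac{\rho^r+\rho'^r}2-\Big(\frac s2\Big)^r\Big]+\Big[\Big(\frac s2\Big)^r-\Big(\frac{s-t}2\Big)^r\Big]\\ &\ge C^{-1}s^{r-2}\big((\rho-\rho')^2+st\big).\end{aligned}$$
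Thus $m(\tau-\tau')^2\le Cs^{2-r}\Delta$. The mean of $\tau$ and $\tau'$ lies in $\Sigma_f$, so $\int\Delta\le(1+\eta)^r-1$. Hölder's inequality now gives
$$\int m(\tau-\tau')^r\le C\Big(\int\Delta\Big)^{r/2}\Big(\int s^r\Big)^{1-r/2}\le C\eta^{r/2}.\qquad\square$$

**Lemma 2.2.** *Let $p\ge2$ and $N(\tau)=1$. If $u$ is admissible and $\mathcal E(\tau,u)\le1+\eta$, then $\|u-U(\tau)\|_p\le C\eta^{1/p}$.*

*Proof.* Write $U=U(\tau)$, $b=U_1+U_2=\rho^{2-r}$, $c=u_1+u_2$ and $q=\sum_i(U_i-u_i)^2/u_i$. Then $\int b^p=1$ and $a_i^2=b^{p-1}U_i^2$. Hence $\sum_ia_i^2/u_i=b^{p-1}(q+2b-c)$. As $\int c^p\le1$ and $p\ge 2$,
$$\eta\ \ge\ \int b^{p-1}q+\int\Big(\frac{c^p}p+\frac{p-1}p\,b^p-b^{p-1}c\Big)\ \ge\ \int b^{p-1}q+C^{-1}\int|c-b|^p .$$
Let $l=\sum_i|U_i-u_i|$. Then $l\le b+c$, and $l^2\le cq$ by the Schwarz inequality. Where $c\le2b$, these bounds give $l^p\le Cb^{p-1}q$. Where $c>2b$, we have $l\le3(c-b)$. Therefore $\int l^p\le C\eta$. $\square$

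### 2.2. A criterion of instability

A pair of symmetric tensors $(\delta,E)$ will be called *balanced* if, for some $\varrho\ge0$,
$$a_1(\delta)=a_2(\delta)=\varrho,\qquad|\operatorname{Tr}E|=\tfrac1\beta\|\operatorname{dev}E\|=\varrho^{r-1},\qquad\delta\cdot E=0 .$$
This property is invariant under the scaling $(\delta,E)\mapsto(t\delta,t^{r-1}E)$, $t>0$.

**Lemma 2.3.** *Let $(\bar\delta_n,\bar E_n)$ be fields of balanced pairs, vanishing outside $\Omega'$, with $\|a_1(\bar\delta_n)\|_r=1$. Suppose that for some $\delta_n\in\Sigma_0$ and $v_n\in V$*
$$\|\delta_n-\bar\delta_n\|_r+\|\varepsilon(v_n)-\bar E_n\|_{r'}\to0. \tag{2.1}$$

*(a) Then $\omega(\eta)=2$ for all $\eta>0$, even if only body forces of class $C_c^\infty(\Omega)$ are admitted.*

*(b) If the expression in (2.1) vanishes for some $n$, then there is a load with two optimal designs $(u_1,u_2)$ and $(u_2,u_1)$, vanishing outside $\Omega'$, such that $u_1u_2=0$ a.e. In particular $\omega(0)=2$.*

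*Proof.* We omit the index $n$. Let $\bar\delta^\circ=\bar\delta-\operatorname{dev}\bar\delta$ be the hydrostatic part of $\bar\delta$, and define
$$(\bar\tau,\bar\tau')=\begin{cases}(\bar\delta^\circ,\,-\operatorname{dev}\bar\delta)&\text{where }\operatorname{Tr}\bar\delta\,\operatorname{Tr}\bar E\ge0,\\ (\operatorname{dev}\bar\delta,\,-\bar\delta^\circ)&\text{elsewhere.}\end{cases}$$
Then
$$\bar\tau-\bar\tau'=\bar\delta,\qquad\rho(\bar\tau)=\rho(\bar\tau')=\varrho,\qquad\bar\tau\cdot\bar E=\bar\tau'\cdot\bar E=\varrho^r,\qquad\rho_*(\bar E)=\varrho^{r-1}.$$
At each point one of $U(\bar\tau),U(\bar\tau')$ equals $(\varrho^{2-r},0)$ and the other equals $(0,\varrho^{2-r})$. These two designs are therefore at distance $2$.

(a) Choose a symmetric field $\tau\in C_c^\infty(\Omega)$ with $\|\tau-\bar\tau\|_r\le1/n$. Put $\tau'=\tau-\delta$ and let $f$ be the body force $-\operatorname{div}\tau$. Both $\tau$ and $\tau'$ lie in $\Sigma_f$, and $N(\tau),N(\tau')\to1$. By Hölder's inequality,
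$$\min_{\Sigma_f}N\ \ge\ \frac{\int\tau\cdot\varepsilon(v)}{\|\rho_*(\varepsilon(v))\|_{r'}}\ \to\ 1. \tag{2.2}$$
So the designs $U(\tau/N(\tau))$ and $U(\tau'/N(\tau'))$ are $\eta$-optimal for large $n$. By (1.2) their distance tends to $2$.

(b) Take $\tau=\bar\tau$ and $\tau'=\bar\tau'$, and let $f$ be the load they both equilibrate. The quotient in (2.2) equals $1$, so both stresses minimize $N$. $\square$

## 3. Stability above the critical exponent

In Sections 3 and 4 we have $d=2$ and $\beta=\sqrt2$. Note that $p\ge K$ is equivalent to $r\ge1+1/\sqrt2$.

### 3.1. A rigidity estimate for divergence-free stresses

We identify $\mathbb R^2$ with $\mathbb C$. Let $\alpha$ be a measurable complex function with $|\alpha|\le\kappa<1$. Two known results will be used.

- **(B1)** [4] If $1+\kappa<r\le2$ and $\alpha$ and $\zeta\in L^r(\mathbb C)$ have compact support, then the equation $g_{\bar z}=\alpha g_z+\zeta$ has a solution with $\|Dg\|_r\le C(\kappa,r)\|\zeta\|_r$. This also follows by a Neumann series from the value $1/(r-1)$ of the $L^r$-norm of the Beurling transform [1].
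- **(B2)** [2, 18] Every solution of $g_{\bar z}=\alpha g_z$ of class $W^{1,1+\kappa}_{loc}$ on an open set belongs to $W^{1,2}_{loc}$.

Below, $B_R$ are concentric discs. The point of the next estimate is that no norm of $\sigma$ over the large disc occurs on the right.

**Proposition 3.1.** *Let $\sigma\in L^r(B_5)$ be symmetric and divergence-free. If $p>K$, then*
$$\|\sigma\|_{L^r(B_2)}\le C\big(\|\sigma\|_{L^r(B_1)}+\|m(\sigma)\|_{L^r(B_5)}\big). \tag{3.1}$$
*The same holds for $p=K$, provided that $m(\sigma)=0$ a.e.*

*Proof. Step 1: reduction to a quasiregular map.* Write $\sigma=\operatorname{cof}D^2\phi$ and $\psi=\partial_1\phi+i\partial_2\phi$. Then $|\psi_z|=|\operatorname{Tr}\sigma|/\sqrt2$ and $|\psi_{\bar z}|=\|\operatorname{dev}\sigma\|/\sqrt2$. Consequently
$$\psi_{\bar z}=\alpha\psi_z+\zeta,\qquad|\alpha|\le1/\sqrt2,\qquad|\zeta|\le m(\sigma).$$
Extend $\alpha$ and $\zeta$ by zero. By (B1) this equation has a solution $\tilde g$ with $\|D\tilde g\|_r\le C\|m(\sigma)\|_r$. For $p=K$ we take $\tilde g=0$.

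Let $g=\psi-\tilde g+\mathrm{const}$ have zero mean on $B_1$. It solves the homogeneous equation, so $g\in W^{1,2}_{loc}(B_5)$ by (B2). Viewed as a vector field $(g^1,g^2)$, it satisfies
$$\|Dg\|^2\le6\det Dg,\qquad c:=\partial_1g^2-\partial_2g^1=-\operatorname{curl}\tilde g .$$

*Step 2: a weighted estimate.* For $w\in C_c^2(B_5)$ we have the identity
$$\int w\det Dg=-\frac12\int(\operatorname{cof}D^2w)\,g\cdot g+\int c\,(g^1\partial_2w-g^2\partial_1w). \tag{3.2}$$
For smooth $g$, the left side equals $\int g^1(\partial_2w\,\partial_1g^2-\partial_1w\,\partial_2g^2)$. Integrating the last term by parts in $x_2$ turns this into
$$\int g^1g^2\,\partial_1\partial_2w+\int g^1\,\partial_1g^2\,\partial_2w+\int g^2\,\partial_2g^1\,\partial_1w .$$
Substitute $\partial_1g^2=\partial_2g^1+c$ in the second integral and $\partial_2g^1=\partial_1g^2-c$ in the third. One more integration by parts gives (3.2). The general case follows by density.

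Take $w=b^\ell$, where $b=(16-|x|^2)_+$ and $\ell=384$. Put
$$I=\int b^\ell\|Dg\|^2,\qquad G=\int_{B_1}|g|^2 .$$
Since $D^2w\ge-2\ell b^{\ell-1}\mathbf I$, and the same bound holds for its cofactor, (3.2) yields
$$\tfrac16I\le\ell\int b^{\ell-1}|g|^2+8\ell\int b^{\ell-1}|g|\,|c| . \tag{3.3}$$
Next, integrating $|g|^2\operatorname{div}(b^\ell x)$ by parts, we get
$$\int(2\ell|x|^2-2b)\,b^{\ell-1}|g|^2=2\int b^\ell\,g\cdot(Dg\,x)\le\ell\int|x|^2b^{\ell-1}|g|^2+\frac{16}\ell I .$$
Outside $B_1$ we have $\ell|x|^2-2b\ge\ell/2$. Therefore
$$\ell\int b^{\ell-1}|g|^2\le\tfrac1{12}I+CG. \tag{3.4}$$
By (3.4) and the Sobolev inequality,
$$\|b^{\ell-1}g\|_{r'}\le C\|D(b^{\ell-1}g)\|_2\le C(I+G)^{1/2}.$$
Inserting this and (3.4) into (3.3), we find $I\le C(G+\|c\|_r^2)$.

*Step 3: conclusion.* The Sobolev–Poincaré inequality gives $G^{1/2}\le C\|Dg\|_{L^r(B_1)}$. Moreover $\|Dg\|_{L^r(B_2)}\le CI^{1/2}$. Since $D\psi=Dg+D\tilde g$, and both $D\tilde g$ and $c$ are bounded in $L^r$ by $C\|m(\sigma)\|_r$, estimate (3.1) follows. $\square$

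### 3.2. The stability estimate

Let $\sigma\in\Sigma_0$. Its extension by zero is divergence-free in $\mathbb R^2\setminus\overline{\Gamma_0}$. By (1.1), the component of this open set that contains $\Omega$ also contains $\overline{\Omega'}$ and a disc disjoint from $\Omega$. On that disc $\sigma=0$. Applying the rescaled estimate (3.1) along finitely many chains of small discs, we obtain
$$\|\sigma\|_{L^r(\Omega')}\le C\|m(\sigma)\|_{L^r(\Omega)}\qquad\forall\,\sigma\in\Sigma_0. \tag{3.5}$$
This holds for $p>K$, and for $p=K$ if $m(\sigma)=0$.

**Theorem 3.2.** *Let $d=2$ and assume (1.1).*

*(i) If $p\ge K$, every non-zero load has exactly one optimal design.*

*(ii) If $p>K$, then $\omega(\eta)\le C\eta^{1/(p+1)}$, where $C=C(p,\Omega,\Gamma_0,\Omega')$.*

*Proof.* Scale the load so that $\min_{\Sigma_f}N=1$.

(i) Let $\sigma$ be the difference of two minimizers. Lemma 2.1 gives $m(\sigma)=0$, so $\sigma=0$ in $\Omega'$ by (3.5). The sets $\Omega'$ allowed by (1.1) exhaust $\Omega$.

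(ii) We may assume $0<\eta\le1$. Let $u,u'$ be $\eta$-optimal. Choose $\tau,\tau'\in\Sigma_f$ with $\mathcal E(\tau,u)\le1+2\eta$ and $\mathcal E(\tau',u')\le1+2\eta$. Then $N(\tau),N(\tau')\in[1,1+\eta]$. Lemma 2.1 and (3.5) give
$$\|\tau-\tau'\|_{L^r(\Omega')}\le C\eta^{1/2}.$$
The same bound holds for the normalized fields $\tilde\tau=\tau/N(\tau)$ and $\tilde\tau'=\tau'/N(\tau')$. By (1.2),
$$\|U(\tilde\tau)-U(\tilde\tau')\|_{L^p(\Omega')}\le C\eta^{(2-r)/2}=C\eta^{1/(p+1)}.$$
Normalization does not increase $\mathcal E$. By Lemma 2.2, the designs $u$ and $u'$ therefore lie within $C\eta^{1/p}$ of $U(\tilde\tau)$ and $U(\tilde\tau')$, respectively. $\square$

## 4. Loss of stability at and below the critical exponent

We now construct the fields required by Lemma 2.3. It is convenient to work with the Hessian $H$ of the Airy function, the stress being $\operatorname{cof}H$.

For $L>1$, let $\mathcal T_L$ be the closed set of pairs $(H,E)$ which, in some orthonormal frame, have the form
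$$H=h\operatorname{diag}(L,1),\qquad E=\pm|h|^{r-1}\operatorname{diag}(L,-1),\qquad h\in\mathbb R .$$
A symmetric matrix will be called *good* if it is positive or negative definite and the ratio of its eigenvalues lies in $(1/L,L)$.

### 4.1. Splitting of a constant Hessian

The following standard lemma is close to [15, Proposition 3.4].

**Lemma 4.1.** *Let $P\subset\mathbb R^2$ be open and bounded, $n\neq0$, $s_-<0<s_+$ and $\epsilon>0$. Let $\lambda_\pm>0$ satisfy $\lambda_-+\lambda_+=1$ and $\lambda_-s_-+\lambda_+s_+=0$. There is a function $\chi\in C^1_c(P)$, piecewise quadratic with finitely many pieces, such that a.e. $D^2\chi$ lies within $\epsilon$ of the segment $[s_-,s_+]\,n\otimes n$, and*
$$|\{D^2\chi=s_\pm\,n\otimes n\}|\ge(1-\epsilon)\lambda_\pm|P| .$$

*Proof.* Take a smooth 1-periodic function $\gamma$ with $s_-\le\gamma''\le s_+$ and with $\gamma''=s_\pm$ on intervals of length close to $\lambda_\pm$. Take a cut-off $0\le\zeta\le1$ equal to $1$ on an open set filling most of $P$. For large $j$ the function
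$$\chi_0(x)=\zeta(x)\,j^{-2}\gamma(j\,n\cdot x) \tag{4.1}$$
has the required Hessian, and the values $s_\pm\,n\otimes n$ are taken on open sets.

Let $\chi$ be the Powell–Sabin interpolant [19] of $\chi_0$ on a fine uniform triangulation. It is of class $C^1$ and piecewise quadratic. On each triangle it depends linearly on the values and gradients at the three vertices, and it reproduces quadratics. Hence $D^2\chi\to D^2\chi_0$ uniformly as the mesh is refined, with equality on every triangle on which $\chi_0$ is quadratic. $\square$

A finite sequence of such splittings will be called a *laminate*, and its terminal values *leaves*. Repeated use of Lemma 4.1 realizes the leaves with area fractions arbitrarily close to their weights. On the remaining area the Hessian stays bounded as $\epsilon\to0$.

### 4.2. A self-stress with definite values

This is the only step in which the size of $p$ matters.

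**Lemma 4.2.** *Let $p<L$ and let $Q$ be an open square. There are $\phi_0\in W_0^{2,r}(Q)$ and countably many disjoint open sets, covering $Q$ up to a null set, on each of which $D^2\phi_0$ is a constant good matrix.*

*Proof.* Fix $L_0\in(p,L)$. For $t>1$ consider two successive splittings, each changing one diagonal entry:
$$\operatorname{diag}(1,-1)\to\operatorname{diag}(1,\tfrac1{L_0}),\ \operatorname{diag}(1,-t);\qquad\operatorname{diag}(1,-t)\to\operatorname{diag}(-\tfrac t{L_0},-t),\ \operatorname{diag}(t,-t).$$
Two of the leaves are good. The third is $t\operatorname{diag}(1,-1)$, and its weight is
$$\lambda(t)=\frac{L_0+t}{t(L_0t+1)},\qquad\lambda(1)=1,\qquad\lambda'(1)=-\frac{2L_0}{L_0+1}<-r .$$
We fix $t>1$ with $t^r\lambda(t)<1$.

Let $A$ be any symmetric matrix and put $a=1+\|A\|$. In an eigenframe of $A$, split both diagonal entries into $\pm a$. The leaves $\pm a\mathbf I$ are good. To the leaves $\pm a\operatorname{diag}(1,-1)$ apply the above step $n$ times. The resulting laminate has $r$-th moment at most $Ca^r$, uniformly in $n$. Its leaves that are not good have total weight at most $\lambda(t)^n$ and norm $\sqrt2\,at^n$.

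Take $n$ large and realize this laminate on an open set $P$. We get a piecewise quadratic $\chi\in C^1_c(P)$ with
$$\int_P\|D^2\chi\|^r\le Ca^r|P|,\qquad\int_{\{A+D^2\chi\ \text{not good}\}}(1+\|A+D^2\chi\|)^r\le\tfrac12a^r|P| .$$
Start with $A=0$ on $Q$. In each round apply this construction on every piece on which the Hessian is not good. After $j$ rounds, the integral of $(1+\|D^2\phi\|)^r$ over such pieces is at most $2^{-j}|Q|$. The corrections are thus summable in $W_0^{2,r}(Q)$. The good pieces are never altered, and they exhaust $Q$. $\square$

### 4.3. Construction of the displacement

**Lemma 4.3.** *Let $P$ be open and bounded, and let $H_0$ be good. There are $\phi\in W_0^{2,r}(P)$ and $v\in W_0^{1,r'}(P;\mathbb R^2)$ such that, a.e. in $P$,*
$$\big(H_0+D^2\phi,\ \varepsilon(v)\big)\in\mathcal T_L,\qquad\|H_0+D^2\phi\|\le C(L)\|H_0\| .$$

*Proof.* By a change of sign we may assume that $H_0$ is positive definite.

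*Step 1: perturbations that preserve orthogonality.* Let $\mathcal M=\{(H,E):\operatorname{cof}H\cdot E=0\}$. We perturb a constant state $(H,E)\in\mathcal M$ in two ways, with $\chi$ as in Lemma 4.1.

(A) Suppose that $E=\operatorname{sym}(MH)$ for a constant traceless matrix $M$. Add $\chi$ to the Airy function and $M\nabla\chi$ to the displacement. The new state is $(H',\operatorname{sym}(MH'))$ with $H'=H+D^2\chi$. It lies in $\mathcal M$, because
$$\operatorname{cof}H'\cdot MH'=\det H'\,\operatorname{tr}M=0 .$$

(B) Keep the Airy function and add $HJ\nabla\chi$ to the displacement, where $J$ is the rotation by $\pi/2$. The new state lies in $\mathcal M$, because
$$\operatorname{cof}H\cdot HJD^2\chi=\det H\,\operatorname{tr}(JD^2\chi)=0 .$$

In both cases the constraint holds exactly, also in the cut-off layer.

*Step 2: an open set of states.* A state in $\mathcal M$ with $H$ positive definite reads, in an eigenframe of $H$,
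$$H=\operatorname{diag}(h_1,h_2),\quad h_1\ge h_2>0,\qquad E=\begin{pmatrix}y\,h_1/h_2&e\\ e&-y\end{pmatrix}.$$
Let $\mathcal O$ be the set of such states with
$$h_2<2\|H_0\|,\qquad\theta:=\frac{Lh_2-h_1}{(L-1)h_2}>0,\qquad y^2+\frac{e^2}{\theta^2}<h_2^{2(r-1)} .$$
If $h_1=h_2$, then $\theta=1$ and $y^2+e^2=-\det E$ in every frame. So $y^2+e^2/\theta^2$ is a well-defined continuous function of the state where $\theta>0$. The set $\mathcal O$ is therefore relatively open in $\mathcal M$. It is bounded and contains $(H_0,0)$.

*Step 3: splitting towards $\mathcal T_L$.* We show that every state in $\mathcal O$ can be split, along compact segments of $\mathcal O$, into leaves arbitrarily close to $\mathcal T_L$.

(a) Suppose that $h_1>h_2$. Choose $h^*\in(h_1,Lh_2)$ and consider the segment
$$H(s)=\operatorname{diag}(s,h_2),\qquad y(s)=y,\qquad e(s)=e\,\frac{h^*-s}{h^*-h_1},\qquad h_2\le s\le h^* .$$
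It is of type (A) with $n=(1,0)$. Indeed, take $M_{11}=-M_{22}=y/h_2$, and choose $M_{12},M_{21}$ so that $M_{12}h_2+M_{21}s=2e(s)$ for all $s$. Along the segment,
$$\frac{|e(s)|}{\theta(s)}\le|e|\,\frac{(L-1)h_2}{h^*-h_1},$$
and the right side tends to $|e|/\theta$ as $h^*\to Lh_2$. So the segment lies in $\mathcal O$ when $h^*$ is close to $Lh_2$. At one end $e=0$ and the eigenvalue ratio is close to $L$. At the other end $H=h_2\mathbf I$.

(b) Suppose that $H=h_2\mathbf I$. Choose the frame so that $e=0$, and consider
$$H(s)=\operatorname{diag}(s,h_2),\qquad E(s)=\frac y{h_2}\operatorname{diag}(s,-h_2),\qquad\frac{h_2}L<s<Lh_2 .$$
This segment is again of type (A). For $s\ge h_2$ it clearly lies in $\mathcal O$. For $s<h_2$ the smaller eigenvalue is $s$, and the condition to be checked is $|y|s/h_2<s^{r-1}$. It holds because $|y|s/h_2<h_2^{r-2}s$ and $r<2$. We split the state into two points close to the ends of the segment.

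(c) After (a) and (b), every leaf has $e=0$ and $h_1/h_2$ close to $L$. For $n=(\sqrt{h_1},\sqrt{h_2})$, the tensor $\operatorname{sym}(HJn\otimes n)$ is a non-zero multiple of $\operatorname{diag}(h_1,-h_2)$. A perturbation of type (B) in this direction therefore changes only $y$. We split $y$ into two values just inside $\pm h_2^{r-1}$.

The final leaves are as close to $\mathcal T_L$ as we wish.

*Step 4: iteration.* Realize these splittings by Lemma 4.1. The states produced lie in $\mathcal M$ by Step 1, and they are close to compact segments of $\mathcal O$. Hence they lie in $\mathcal O$, and the procedure can be repeated on each piece.

Starting from $z_0=(H_0,0)$, we obtain fields $z_j=(H_0+D^2\phi_j,\varepsilon(v_j))$ with values in $\mathcal O$, where $\phi_j$ and $v_j$ have compact support. They are constant on the pieces of finite nested partitions of $P$, and they satisfy $\int_P\operatorname{dist}(z_j,\mathcal T_L)\le1/j$.

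The increment $z_{j+1}-z_j$ has zero mean on each piece of the $j$-th partition, so the increments are orthogonal in $L^2$. As $\mathcal O$ is bounded, $z_j$ converges in $L^2$, and hence in every $L^s$ with $s<\infty$. The limit takes values in $\mathcal T_L\cap\overline{\mathcal O}$. Finally, $\phi_j$ converges in $W_0^{2,r}(P)$, and $v_j$ converges in $W_0^{1,r'}(P)$ by Korn's inequality. $\square$

**Proposition 4.4.** *Let $p<L$ and let $Q$ be an open square. There are $\phi\in W_0^{2,r}(Q)$, $\phi\neq0$, and $v\in W_0^{1,r'}(Q;\mathbb R^2)$ such that $(D^2\phi,\varepsilon(v))\in\mathcal T_L$ a.e.*

*Proof.* Take $\phi_0$ from Lemma 4.2. On each of its pieces $P$, where $D^2\phi_0=H_P$, add the corrections given by Lemma 4.3. The resulting state satisfies $\|H\|^r+\|E\|^{r'}\le C\|H_P\|^r$ on $P$, because $(r-1)r'=r$. Since $D^2\phi_0\in L^r$, the series of corrections converge in $W_0^{2,r}(Q)$ and, by Korn's inequality, in $W_0^{1,r'}(Q)$. The mean of $D^2\phi$ over $P$ is $H_P\neq0$. $\square$

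### 4.4. Designs with opposite Poisson ratios

Recall that in the plane the Poisson ratio is $\nu=(k-\mu)/(k+\mu)$.

**Theorem 4.5.** *Let $d=2$.*

*(i) If $p\le K$, then $\omega(\eta)=2$ for every $\eta>0$, even if only smooth compactly supported body forces are admitted.*

*(ii) If $p<K$, then $\omega(0)=2$. More precisely, some load has two optimal designs with the same trace of the Hooke tensor such that, almost everywhere on the set where this trace is positive, one design has $\nu=1$ and the other has $\nu=-1$.*

*Proof.* We have $K+1=\sqrt2\,(K-1)$. Hence, for a suitable constant $c_0=c_0(r)>0$, the pair
$$\bar\delta=h\operatorname{diag}(1,K),\qquad\bar E=\pm c_0|h|^{r-1}\operatorname{diag}(K,-1) \tag{4.2}$$
is balanced for every $h\in\mathbb R$.

Apply Proposition 4.4 in a square $Q\subset\Omega'$ and extend the fields by zero. Then $c_0v\in V$. The field $\delta=\operatorname{cof}D^2\phi$ belongs to $\Sigma_0$, being an $L^r$-limit of smooth compactly supported divergence-free symmetric fields.

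If $p<K$, take $L=K$. Then $(\delta,\varepsilon(c_0v))$ is exactly of the form (4.2). After scaling, both parts of Lemma 2.3 apply.

If $p=K$, take $L>K$ and define $(\bar\delta,\bar E)$ by (4.2), with the same $h$, sign and frame as in $\mathcal T_L$. Pointwise,
$$\|\delta-\bar\delta\|=(L-K)|h|,\qquad\|\varepsilon(c_0v)-\bar E\|=c_0(L-K)|h|^{r-1}.$$
After scaling so that $\|a_1(\bar\delta)\|_r=1$, condition (2.1) holds as $L\downarrow K$. Lemma 2.3(a) completes the proof. $\square$

## 5. On the spatial problem

Both kinds of behaviour also occur for $d=3$, where $\beta=\sqrt5$.

**Proposition 5.1.** *Let $d=3$.*

*(i) If $p\le2+\sqrt3$, then $\omega(\eta)=2$ for every $\eta>0$, even for smooth body forces.*

*(ii) There is $p_1<\infty$ such that, for $p>p_1$ and $\Gamma_0=\emptyset$, one has $\omega(\eta)\le C\eta^{1/(p+1)}$ with $\Omega'=\Omega$.*

*Proof.* (i) For $L=2+\sqrt3$ we have $L^2+1=4L$. A direct computation then shows that, for a suitable $c_0>0$, the pair
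$$h\operatorname{diag}\big(1,\,L,\,\tfrac23(L+1)\big),\qquad\pm c_0|h|^{r-1}\operatorname{diag}(L,-1,0) \tag{5.1}$$
is balanced.

Now let $L>2+\sqrt3$. Take the laminate from the proof of Lemma 4.2 with $A=0$ and $L_0=L$. Split its leaves $\pm\mathbf I$ once more, into $\pm\operatorname{diag}(L,1)$ and $\pm\operatorname{diag}(1/L,1)$. Map this laminate linearly by
$$\operatorname{diag}(s,t)\mapsto\operatorname{diag}\big(t,\,s,\,\tfrac23(s+t)\big).$$
Up to an exchange of the first two axes, the leaves become the stresses in (5.1), apart from a remainder with arbitrarily small $r$-th moment. The total moment stays bounded below.

For $\chi_0\in C_c^\infty(\mathbb R^3)$, let $\mathcal A_{ij}\chi_0$ be the Airy stress in the variables $x_i,x_j$, the third variable being a parameter. This field is divergence-free. A splitting of the $i$-th entry of the plane laminate is realized by $\mathcal A_{12}\chi_0+\frac23\mathcal A_{i3}\chi_0$, with $\chi_0$ as in (4.1) and $n$ the $i$-th basis vector. We obtain $\delta\in\Sigma_0$, supported in $\Omega'$, which equals a stress from (5.1) on each of finitely many open sets. These sets carry all but an arbitrarily small part of its $L^r$-norm.

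Next, $\operatorname{diag}(L,-1,0)=\operatorname{sym}(b\otimes n)$ with $b=(\sqrt L,-1,0)$ and $n=(\sqrt L,1,0)$. On each of these open sets take $v=\zeta\,j^{-1}\gamma'(j\,n\cdot x)\,b$, with $\zeta,\gamma$ as in (4.1) and $s_\pm=\pm c_0|h|^{r-1}$. Then $\varepsilon(v)$ is arbitrarily close in $L^{r'}$ to a field taking the two strain values in (5.1). Letting $L\downarrow2+\sqrt3$, we conclude by Lemma 2.3(a).

(ii) The extension by zero of $\sigma\in\Sigma_0$ is divergence-free in $\mathbb R^3$. Hence
$$\widehat{\operatorname{Tr}\sigma}=-\sqrt3\ \widehat{\operatorname{dev}\sigma}\cdot\operatorname{dev}(\xi\otimes\xi)/|\xi|^2 .$$
This multiplier has norm $\sqrt2$ on $L^2$ and is bounded on $L^{3/2}$. By the Riesz–Thorin theorem, its norm $C_r$ on $L^r$ is less than $\beta$ for $r$ close to $2$. Then
$$\beta\|\operatorname{dev}\sigma\|_r\le\|\operatorname{Tr}\sigma\|_r+\|m(\sigma)\|_r\le C_r\|\operatorname{dev}\sigma\|_r+\|m(\sigma)\|_r .$$
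This gives (3.5) with $\Omega'=\Omega$, and the proof of Theorem 3.2(ii) applies. $\square$

## 6. Final remarks and discussion

### 6.1. The meaning of the threshold

The Poisson ratio that the plane sp-IMD method assigns to a uniaxial stress is $\nu_0=3-2\sqrt2=1/K$. The method is thus uniformly stable exactly when $p\,\nu_0>1$.

Of the exponents $p>1$ plotted in [6], the value $100$ lies in the stable range, while $2$ and $3$ do not. This does not call the particular layouts computed there into question, since our loads oscillate on fine scales. It shows that for $p\le K$ no tolerance on the compliance certifies the Poisson ratio for all loads at once. The loads of Theorem 4.5(ii) are admissible in the sense of [6], but we do not claim that they are functions or measures.

### 6.2. The role of the unclamped boundary

The first condition in (1.1) cannot be dropped from Theorem 3.2. Let $\Gamma_0=\partial\Omega$, and apply Lemma 4.3 with $P=\Omega$, $H_0=\mathbf I$ and $L=K$. The field $\delta=\mathbf I+\operatorname{cof}D^2\phi$ is non-zero and now belongs to $\Sigma_0$. The proof of Lemma 2.3(b) then gives two optimal designs with opposite Poisson ratios for every $p\in(1,\infty)$.

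### 6.3. Remaining questions

We do not know for which supports the estimate of Theorem 3.2(ii) extends up to $\Gamma_0$. We also do not know whether $2+\sqrt3$ is the exact threshold in three dimensions.
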